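# Faster decision tree approximations of Boolean functions at very small error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a Boolean function that has a decision tree of size $m$ and is given in a form that permits counting satisfying assignments. Mehta and Raghavan showed how to find a decision tree with error $\varepsilon$ in time $n^{O(\log(m/\varepsilon))}$. For $\varepsilon\le 1/m$, later algorithms also have an exponent of order at least $\log m$. We give a deterministic algorithm that takes time $m^{O(\sqrt{\log m\cdot\log\log(m/\varepsilon)})}$, apart from a factor polynomial in the input. The time drops to $m^{O(\sqrt{\log m})}$ when $\varepsilon$ is inverse polynomial in $m$. The method also learns trees of height $h$ exactly, as trees, from membership queries in time $\mathrm{poly}(n)\,2^{O(h^{3/2})}$. The trees produced may be larger than the smallest one. Under the exponential time hypothesis this growth is unavoidable, and the square root is optimal up to a power of $\log\log m$.

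*MSC:* 68Q17; 68Q25; 68Q32

*Keywords:* Decision trees; Representations of Boolean functions; Exact learning; Exponential time hypothesis

## 1. Introduction

Many operations that are intractable for general Boolean functions become easy once a decision tree is available. It is therefore useful to convert other representations into trees. Call $g$ an *$\varepsilon$-approximation* of $f$ if the two differ on at most an $\varepsilon$ fraction of all assignments. Mehta and Raghavan [13] studied the following problem.

*Given a representation of a function $f$ of $n$ variables that has a decision tree of size $m$, find a decision tree that $\varepsilon$-approximates $f$.*

Their main theorem finds such a tree, of size at most $m$, in time polynomial in $|f|$ and $n^{\log(m/\varepsilon)}$. It applies to every *sat-countable* representation, meaning one in which projections can be formed and their satisfying assignments counted in polynomial time. They showed that the following schemes qualify:

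1. Decision trees, ordered binary decision diagrams and read-once branching programs.
2. Branching programs of height $O(\log n)$.
3. Sat-$j$ DNF formulas (no assignment satisfies more than $j$ terms), for constant $j$.
4. Read-once formulas.

We first show, under the same assumption and still deterministically, that the problem can be solved in time

$$\mathrm{poly}(|f|,n)\cdot m^{O(\sqrt{\lambda\log m})},\qquad\text{where }\ \lambda=\log\Big(2+\frac{\log(1/\varepsilon)}{\log m}\Big)\tag{1}$$

(Theorem 1). For $\varepsilon=m^{-O(1)}$, the exponent falls from $O(\log m)$ to $O(\sqrt{\log m})$. Moreover, the error enters the exponent only through $\sqrt{\log\log(1/\varepsilon)}$. The time remains $m^{o(\log m)}$ even for $\varepsilon=2^{-m^{o(1)}}$, and it can be far smaller than $1/\varepsilon$.

Table 1
Algorithms that output a decision tree (factors polynomial in $|f|$ and $n$ are omitted)

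| Source | Access to $f$ | Output size | Time | Time for $\varepsilon=1/m$ |
|---|---|---|---|---|
| [7]ᵃ | Sat-countable | $n^{O(\log m)}$ | $n^{O(\log m)}$ | $n^{O(\log m)}$ |
| [13] | Sat-countable | $m$ | $n^{O(\log(m/\varepsilon))}$ | $n^{O(\log m)}$ |
| [4]ᵇ | Queries | $m$ | $(m/\varepsilon)^{O(\log m)}$ | $m^{O(\log m)}$ |
| [3]ᵇ | Queries | $m$ | $(m/\varepsilon)^{O(\log((\log m)/\varepsilon))}$ | $m^{O(\log m)}$ |
| Theorem 1 | Sat-countable | $m^{O(\sqrt{\lambda\log m})}$ | $m^{O(\sqrt{\lambda\log m})}$ | $m^{O(\sqrt{\log m})}$ |

ᵃ As adapted in [13, Section 5]; the output has no error.
ᵇ Randomized.

We also consider error zero. If $f$ has a tree of height $h$, we find an equivalent tree of height $O(h^{3/2})$ in time $\mathrm{poly}(n)\,2^{O(h^{3/2})}$, using only membership queries (Theorem 3). This follows from a variant of the algorithm whose output has size at most $m^L$, for a parameter $L$ (Theorem 2). The case $L=1$ recovers the size guarantee of [13].

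Finally, we assume the exponential time hypothesis (ETH) and take $\varepsilon=2^{-\log^2m}$. We show that the exponent in (1) is then optimal within a factor $O((\log\log m)^2)$. We also show that output of size polynomial in $m$ requires the exponent $(\log m)^{1-o(1)}$ (Theorem 4). Thus a speedup like (1) requires larger trees.

Table 1 places these results among earlier ones. Ehrenfeucht and Haussler [7] allow large output trees, as we do. To our knowledge, their exponent $O(\log m)$ had not been improved for $\varepsilon\le1/m$, with any output size. The closest work is that of Blanc, Lange, Qiao and Tan [3], who obtain the exponent $O(\log\log m)$ for constant $\varepsilon$. Their algorithm remains faster than ours when $\log(1/\varepsilon)=o(\sqrt{\log m})$, and it tolerates noise. For error zero, Bshouty and Haddad-Zaknoon [4] learn trees of height $h$ in time $\mathrm{poly}(n)\,2^{O(h^2)}$ without increasing the height. Earlier hardness results concern finding a smallest or nearly smallest equivalent tree [15, 16], or error measured under a distribution supplied with the input [11].

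Our algorithm borrows three ideas. The removal of unimportant variables from a hidden tree comes from the pruning lemma of [3]. Progress is measured by a count, somewhat as monomials are counted in [4]. The search for a tree of low rank is that of [7]. The new ingredient is the object counted: ordered $k$-tuples of variables that occur together in a significant monomial. With $k$ decreasing by one in each round, this count can be divided by a large factor $K$ using only about $K\log m$ candidate variables.

Section 2 collects definitions and basic facts. Section 3 shows how to list the significant tuples, and Section 4 presents the approximation algorithm. Exact learning is treated in Section 5 and the lower bounds in Section 6. Section 7 lists open problems.

## 2. Preliminaries

The variables $x_1,\dots,x_n$ take values in $\{-1,1\}$, and Boolean functions take values in $\{0,1\}$. A *partial assignment* is a vector $\alpha\in\{-1,0,1\}^n$, where $0$ marks an unassigned variable. We write $|\alpha|$ for the number of assigned variables and $\alpha.i\leftarrow b$ for the extension that sets $x_i=b$. The *projection* $f_\alpha$ is obtained by substituting the assigned values.

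The *size* of a decision tree is its number of leaves. No variable is tested twice on a path. Throughout, $f$ has a tree of size at most $m$, where $m\ge2$, and $\ell=\lceil\log m\rceil$. Logarithms are binary. The notation $O^*$ hides a factor polynomial in $n$ and in the size $|f|$ of the representation.

We identify a function with its multilinear polynomial $g(x)=\sum_U\hat g(U)x^U$, where $x^U=\prod_{i\in U}x_i$. Its value at a partial assignment $\alpha$ is the mean of $g_\alpha$. Computing $f(\alpha)$ is called a *count*. For a sat-countable representation, a count takes time $O^*(1)$. Our algorithms access $f$ only through counts.

The error of a tree can be computed with one count per leaf. Hence we may assume that $m$ is known, since otherwise increasing values can be tried under a time limit.

A tree has *rank at most $\rho$* if it is a leaf, or if $\rho\ge1$ and its two subtrees have ranks at most $\rho-1$ and $\rho$, in either order [7].

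**Proposition 1.**
(i) *A tree of size at most $m$ has rank at most $\ell$.*
(ii) *Projection does not increase rank.*
(iii) *Replacing the leaves of a tree of rank at most $\rho$ by trees of rank at most $\rho'$ gives rank at most $\rho+\rho'$.*
(iv) *A tree of rank at most $\rho$ and height at most $D$ has size at most $\sum_{j\le\rho}\binom Dj$.*

**Proof.** Each part is an induction on the tree. For (i), one subtree has at most half of the leaves. For (iv), use Pascal's identity. □

A multiset $Y\subseteq\{-1,1\}^N$ is *$\delta$-biased* if every nonconstant monomial has mean at most $\delta$ in absolute value over $Y$. The mean of any polynomial $g$ over $Y$ is then within $\delta\sum_U|\hat g(U)|$ of its true mean.

**Proposition 2** (Naor and Naor [14]). *A $\delta$-biased multiset can be constructed deterministically in time polynomial in $N$ and $1/\delta$.*

A *term* on a set $P$ is a product $\prod_{i\in P}(1\pm x_i)/2$. Its coefficients are $\pm2^{-|P|}$ on the subsets of $P$ and zero elsewhere. An *$m$-sum* is a linear combination of at most $m$ terms with multipliers in $[-1,1]$. Every projection of $f$ is an $m$-sum, and every $m$-sum $g$ satisfies $\sum_U|\hat g(U)|\le m$.

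A *$k$-tuple* is a sequence of $k\ge0$ variable indices, with repetitions allowed. We write $si$ for the tuple $s$ followed by $i$. The *strength* of $s$ in $g$ is

$$\sigma(g,s)=\max\{|\hat g(U)| : U\neq\emptyset\text{ and }U\text{ contains every entry of }s\}.$$

**Proposition 3.** *Let $g$ be an $m$-sum.*
(i) *At most $m(w+\ell)^k$ $k$-tuples have strength at least $2^{-w}$.*
(ii) *$\sigma(g_\beta,s)\le2^{|\beta|}\sigma(g,s)$ for every partial assignment $\beta$.*
(iii) *If $g_\beta$ is constant and $\sigma(g,s)>0$, then $\sigma(g,si)\ge2^{-|\beta|}\sigma(g,s)$ for some variable $i$ assigned by $\beta$.*

**Proof.** If $|\hat g(U)|\ge2^{-w}$, some term contributes at least $2^{-w}/m$ in absolute value. That term contains $U$ and has at most $w+\ell$ variables. This gives (i).

Let $B$ be the set of variables assigned by $\beta$. The coefficient of $g_\beta$ on $U$ is zero if $U$ meets $B$. Otherwise it is

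$$\sum_{C\subseteq B}\hat g(U\cup C)\,\beta^C.$$

This gives (ii). For (iii), let $U$ attain $\sigma(g,s)$. If $U$ meets $B$, take $i\in U\cap B$. Otherwise the displayed sum is zero, so some nonempty $C$ has $|\hat g(U\cup C)|\ge2^{-|B|}|\hat g(U)|$. Take $i\in C$. □

## 3. Finding the significant tuples

Write $\|q\|=\max_U|\hat q(U)|$. We need to detect coefficients of magnitude $2^{-w}$ in much less than $2^w$ time, so sampling as in [12] is too slow. The first step is to pass to a coefficient of low degree.

The next lemma is a quantitative relative of the theorem of Chen and Moitra [5] that mixtures of subcubes are determined by moments of logarithmic degree. Its proof uses a random restriction of the kind that shows that parity needs many terms (cf. [8]).

**Lemma 1.** *Let $q$ be an $m$-sum with $\|q\|\ge2^{-w}$, where $w\ge\ell$. Then $|\hat q(U)|\ge2^{-3w}$ for some $U$ with $|U|\le4\ell$.*

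**Proof.** Choose $U_0$ with $|\hat q(U_0)|\ge2^{-w}$. Since $|\hat q(U_0)|\le m2^{-|U_0|}$, we have $|U_0|\le2w$. Let $U\subseteq U_0$ maximize $2^{-|U|}|\hat q(U)|$, and put $u=|U|$. Then $|\hat q(U)|\ge2^{-3w}$, and

$$|\hat q(U\setminus C)|\le2^{-|C|}|\hat q(U)|\quad\text{for all }C\subseteq U.$$

Substitute $0$ for the variables outside $U$. Independently, leave each variable of $U$ free, set it to $1$, or set it to $-1$, each with probability $1/3$. Let $A$ be the set of variables so fixed and $y$ their values. The coefficient of $x^{U\setminus A}$ in the resulting polynomial is

$$Z=\sum_{C\subseteq A}\hat q(U\setminus C)\,y^{A\setminus C}.$$

Conditioned on $A$, we have $E[Zy^A]=\hat q(U)$ and $E[Z^2]\le(5/4)^u\hat q(U)^2$. The Cauchy–Schwarz inequality gives $\Pr[Z\ne0]\ge(4/5)^u$.

A term on $P$ contributes to $Z$ only if no variable of $U\cap P$ falsifies it and no variable of $U\setminus P$ is left free. This has probability $(2/3)^u$. Hence $(4/5)^u\le m(2/3)^u$. As $(6/5)^4>2$, it follows that $u\le4\ell$. □

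**Lemma 2.** *Let $w\ge20\ell$ be an integer. There is a deterministic test that evaluates an $m$-sum $q$ at partial assignments, accepts if $\|q\|\ge2^{-w}$, and rejects if $\|q\|<2^{-5w}$. Its time and number of evaluations are $\mathrm{poly}(n)\,w^{O(\ell)}$.*

**Proof.** Put

$$t=20\ell,\quad z=5w,\quad\mu=m2^t,\quad\eta=2^{-3w},\quad\pi=2mz^{-t}.$$

Since $16m\mu\le2^{26\ell}<2^{2w}$,

$$2m\mu2^{-z}<\eta/8.\tag{2}$$

Choose an integer $b$ such that $p=2^{-b}$ satisfies $z^{-2}/2<p\le z^{-2}$. Draw $n$ blocks of $b$ signs from a $(p^t/2)$-biased multiset. Let $R$ be the set of indices whose block consists entirely of ones. Then

$$p^{|A|}/2\le\Pr[A\subseteq R]\le2p^{|A|}\quad\text{whenever }|A|\le t.$$

Independently, draw $y\in\{-1,1\}^n$ from a $1/(2\mu)$-biased multiset. Let $\tau$ agree with $y$ on $R$ and be $0$ elsewhere. The test enumerates all pairs $(R,y)$ and accepts if

$$\Pr[\,|q(\tau)|\ge\eta/8\,]>\pi.$$

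The time bound follows from Proposition 2.

For the analysis, call a term of $q$ *short* if it has at most $z$ variables, and *long* otherwise. Mark all variables of each short term and exactly $z$ variables of each long term. Call $R$ *good* if it contains fewer than $t$ marked variables of every term. The probability that $R$ is not good is at most $2mz^tp^t\le\pi$.

Fix a good $R$. The long terms contribute at most $m2^{-(z-t)}=\mu2^{-z}$ in absolute value to $q(\tau)$. The short terms contribute a polynomial $a(y)$ with at most $\mu$ monomials, all contained in $R$. For $U\subseteq R$ we have $|\hat a(U)-\hat q(U)|\le m2^{-z}$.

Suppose that $\|q\|<2^{-z}$. For good $R$, (2) gives $|q(\tau)|\le\mu(m+2)2^{-z}<\eta/8$. So the test rejects.

Suppose that $\|q\|\ge2^{-w}$, and take $U$ from Lemma 1. With probability at least $p^{4\ell}/2-\pi$, the set $R$ is good and contains $U$. Fix such an $R$. Then $\nu=\sum_A\hat a(A)^2\ge\eta^2/4$.

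We have $(\sum_A|\hat a(A)|)^2\le\mu\nu$. Hence $a^2\le\mu\nu$ everywhere, and the mean of $a^2$ over the biased multiset is at least $\nu/2$. Therefore $a(y)^2\ge\nu/4$ with probability at least $1/(4\mu)$. In that event, (2) gives $|q(\tau)|\ge\eta/4-\mu2^{-z}\ge\eta/8$.

It remains to check that $(p^{4\ell}/2-\pi)/(4\mu)>\pi$. For this it suffices that $p^{4\ell}>10\mu\pi$. Now $p^{4\ell}>2^{-4\ell}z^{-8\ell}$ and $10\mu\pi\le20\cdot2^{22\ell}z^{-20\ell}$, so the inequality follows from $z\ge100$. □

**Lemma 3.** *Given $\alpha$ and integers $1\le k\le\ell$ and $w\ge20\ell$, one can compute in time $O^*(w^{O(\ell)})$ a set $W$ of $k$-tuples such that*

$$\sigma(f_\alpha,s)\ge2^{-w}\ \Longrightarrow\ s\in W\ \Longrightarrow\ \sigma(f_\alpha,s)\ge2^{-5w}.\tag{3}$$

*In particular, $|W|\le m(6w)^k$.*

**Proof.** Let $g=f_\alpha$, and let $S$ be the set of entries of a nonempty tuple $s$. The derivative $q=\sum_{U\supseteq S}\hat g(U)x^{U\setminus S}$ is an $m$-sum, as is seen by differentiating each term. It satisfies $\|q\|=\sigma(g,s)$.

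The value $q(\tau)$ is the average over $y\in\{-1,1\}^S$ of $y^Sg(\tau^y)$, where $\tau^y$ is $\tau$ with its coordinates in $S$ replaced by $y$. This takes at most $2^\ell$ counts. Thus Lemma 2 gives a test for $s$.

Start from the empty tuple. In each of $k$ stages, append every index to every surviving tuple, and keep the tuples that pass the test. A prefix is at least as strong as the whole tuple, so (3) holds. By Proposition 3(i), at most $m(6w)^j$ tuples survive stage $j$. This also gives the time bound. □

## 4. Finding a decision tree approximation

The algorithm has two integer parameters: the number of rounds $L$, with $1\le L\le\ell$, and a height $D\ge1$. Put

$$w_k=6^k(D+20\ell),\qquad K=7w_L\,2^{\lceil\ell/L\rceil}.$$

For $1\le k\le L$, let $W_k(\alpha)$ be the set computed by Lemma 3 with $w=w_k$.

Let $W_0(\alpha)$ be empty if $f_\alpha$ differs from some constant on less than a $2^{-D}$ fraction of assignments. Otherwise let it consist of the empty tuple. In the latter case the variance $\sum_{U\ne\emptyset}\widehat{f_\alpha}(U)^2$ is at least $2^{-D-1}$. Since $\sum_U|\widehat{f_\alpha}(U)|\le m$, the empty tuple then has strength at least $2^{-D-1}/m\ge2^{-w_0}$. So the second implication in (3) also holds for $k=0$.

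Call $\alpha$ *$k$-small* if $|W_k(\alpha)|<K^k$. The empty assignment is $L$-small, because $m(6w_L)^L<K^L$. At a $0$-small assignment, $f$ is nearly constant. Each round takes us from $k$-small assignments to $(k-1)$-small ones.

Fix $k\ge1$ and a $k$-small $\alpha$. A variable is *heavy* if it is the last entry of at least $K^{k-1}/\ell$ tuples of $W_k(\alpha)$, and *light* otherwise. There are fewer than $K\ell$ heavy variables, and $f_\alpha$ depends on each of them.

An extension $\gamma$ of $\alpha$ by heavy variables is *anchored* if some assignment to at most $\ell$ light variables makes $f_\gamma$ constant. Assigning further heavy variables preserves this property. The algorithm never tests whether an assignment is anchored. When a tree is attached at a partial assignment, we identify each leaf with the extension given by its path.

**Lemma 4.** *Let $\alpha$ be $k$-small, with $k\ge1$.*
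(i) *There is a tree on the heavy variables, of size at most $m$, all of whose leaves are anchored when it is attached at $\alpha$. If $f$ has a tree of size at most $m$ and height at most $h$, this tree can also be taken to have height at most $h$.*
(ii) *Every anchored $\gamma$ with $|\gamma|-|\alpha|\le D$ is $(k-1)$-small.*

**Proof.** Take a tree for $f$ of size at most $m$, and let $T$ be its projection under $\alpha$. Working downward, replace each node that tests a light variable by the smaller of its two subtrees. Neither size nor height increases.

Consider the path in $T$ to a surviving leaf. At each light node on this path, the number of leaves below is at least halved. So the path has at most $\ell$ light nodes. Their values, together with those of the heavy variables on the path, make $f_\alpha$ constant. This proves (i).

For (ii), let $\beta$ assign at most $\ell$ light variables and make $f_\gamma$ constant. Let $s\in W_{k-1}(\gamma)$. By (3) and parts (iii) and (ii) of Proposition 3, some $i$ assigned by $\beta$ satisfies

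$$\sigma(f_\alpha,si)\ \ge\ 2^{-D}\sigma(f_\gamma,si)\ \ge\ 2^{-D-\ell-5w_{k-1}}\ \ge\ 2^{-w_k}.$$

Hence $si\in W_k(\alpha)$. Each light variable ends fewer than $K^{k-1}/\ell$ tuples of $W_k(\alpha)$, and there are at most $\ell$ choices of $i$. So there are fewer than $K^{k-1}$ tuples $s$. □

The algorithm is shown in Fig. 1. The procedure *SEARCH* is that of Ehrenfeucht and Haussler [7] with a different stopping rule. It uses the values of $k$ and $H$ from the call of *BUILD* that started it.

```
BUILD(α, k)
01. if k = 0 or |α| = D then return a leaf with the majority value of f_α;
02. H ← the heavy variables for α and k;
03. T ← SEARCH(α, ℓ);
04. replace each leaf γ of T by BUILD(γ, k − 1) and return the result.

SEARCH(γ, ρ)
05. if |γ| = D or γ is (k − 1)-small then return a leaf;
06. if ρ = 0 then fail;
07. foreach i in H unassigned by γ and each b in {−1, 1} do
08.    if SEARCH(γ.i ← b, ρ − 1) returns a tree A then
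09.       if SEARCH(γ.i ← −b, ρ) returns a tree B then
10.          return the tree testing x_i, with A on branch b and B on branch −b;
11.       else fail;
12. fail.
```

Fig. 1. Algorithm *BUILD*.

**Lemma 5.** *If $\alpha$ is $k$-small, $k\ge1$ and $|\alpha|<D$, then line 3 returns a tree of rank at most $\ell$. Lines 2 and 3 take time $O^*(K^{O(\ell)})$.*

**Proof.** Any tree returned by *SEARCH*$(\gamma,\rho)$ has rank at most $\rho$. We claim that the call succeeds whenever some tree $G$ on heavy variables, attached at $\gamma$, has rank at most $\rho$ and only anchored leaves. The proof is by induction on $D-|\gamma|$.

If line 5 applies, the call succeeds. Otherwise $\gamma$ is not anchored, by Lemma 4(ii). So $G$ is not a leaf, $\rho\ge1$, and one subtree of $G$ has rank at most $\rho-1$. By induction, line 8 succeeds for some pair.

Let $(i,b)$ be the first such pair. The projection of $G$ under $x_i=-b$ has rank at most $\rho$. When it is attached at $\gamma.i\leftarrow-b$, all its leaves are anchored. So line 9 succeeds as well, which proves the claim. By Lemma 4(i) and Proposition 1(i), the claim applies to line 3.

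Let $c(\rho)$ be the largest number of calls generated by a call with rank parameter $\rho$. The calls that keep this parameter form a chain of length at most $D+1$. Therefore $c(0)=1$ and

$$c(\rho)\le(D+1)\big(1+2|H|\,c(\rho-1)\big).$$

Since $|H|<K\ell$ and $D,\ell\le K$, we get $c(\ell)=K^{O(\ell)}$. By Lemma 3, each execution of line 2 or line 5 takes time $O^*(K^{O(\ell)})$. □

**Theorem 1.** *Let $f$ be given by a sat-countable representation and have a decision tree of size at most $m$. Let $0<\varepsilon<1$ and $\lambda=\log(2+\log(1/\varepsilon)/\log m)$. Then a decision tree of size $m^{O(\sqrt{\lambda\log m})}$ that $\varepsilon$-approximates $f$ can be found deterministically in time*

$$\mathrm{poly}(|f|,n)\cdot m^{O(\sqrt{\lambda\log m})}.$$

**Proof.** First suppose that $\varepsilon\ge2^{-m}$, so that $1\le\lambda\le2\ell$. Set

$$L=\big\lceil\sqrt{\ell/\lambda}\,\big\rceil,\qquad\rho=L\ell,\qquad D=4\rho+2\lceil\log(2/\varepsilon)\rceil.$$

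Run *BUILD* on the empty assignment with $k=L$. In every call *BUILD*$(\alpha,k)$, either $|\alpha|=D$ or $\alpha$ is $k$-small. So by Lemma 5 no call of *BUILD* fails. The output has height at most $D$ and, by Proposition 1(iii), rank at most $\rho$.

Leaves at depth less than $D$ are $0$-small, and together they contribute error at most $2^{-D}\le\varepsilon/2$. By Proposition 1(iv), the fraction of assignments that reach depth $D$ is at most

$$2^{-D}\sum_{j\le\rho}\binom Dj\ \le\ 2^{-D}\,3^\rho\,(4/3)^D\ \le\ 4^\rho\,2^{-D/2}\ \le\ \varepsilon/2.$$

Thus the output is an $\varepsilon$-approximation.

Since $D/\rho\le4\cdot2^\lambda$, the output has size at most $(eD/\rho)^\rho=m^{O(\lambda L)}$. The number of calls of *BUILD* is at most $L+1$ times this size. Using $\log\ell\le2\sqrt\ell\le L+\ell/L$, we also have

$$\log K=O(L+\log D+\ell/L)=O(L+\lambda+\ell/L).$$

By Lemma 5, the total time is $O^*(m^{O(\lambda L+\ell/L)})$. Our choice of $L$ makes the exponent $O(\sqrt{\lambda\ell})$.

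If $\varepsilon<2^{-m}$, run the algorithm with error parameter $2^{-m}$. The output tests only variables on which $f$ depends, and there are at most $m-1$ of these. Its error is therefore a multiple of $2^{-(m-1)}$, and so it is zero. □

## 5. Learning decision trees exactly

We now replace *SEARCH* by the dynamic program of Mehta and Raghavan [13]. This is slower for large heights, but it controls both the size and the height of each round.

**Theorem 2.** *Let $f$ be as in Theorem 1, and let $1\le L\le\ell\le h$ be integers. In deterministic time $O^*((2^Lh\,m^{1/L})^{O(h)})$, one can find a tree of size at most $m^L$ and height at most $Lh$ whose error is at most $(Lm+1)2^{-h}$. If $f$ has a tree of size at most $m$ and height at most $h$, the error is zero.*

**Proof.** Use the definitions of Section 4 with $D=h$. At a $k$-small $\alpha$ with $k\ge1$, consider the trees on the heavy variables of size at most $m$ and height at most $h$. The *loss* of such a tree is the probability of reaching a leaf that is not $(k-1)$-small. We find a tree of least loss.

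For an extension $\gamma$ of $\alpha$ by at most $h$ heavy variables, let $P[\gamma,j]$ be the least loss attainable below $\gamma$ with at most $j$ leaves. It is the minimum of the loss of a single leaf and, when $|\gamma|-|\alpha|<h$, the values

$$\tfrac12\big(P[\gamma.i\leftarrow1,\ j']+P[\gamma.i\leftarrow-1,\ j-j']\big)$$

over unassigned heavy $i$ and $1\le j'<j$. The table and an optimal tree are computed in time $O^*(K^{O(h)})$.

The tree of Lemma 4(i), cut at height $h$, has loss at most $m2^{-h}$ by Lemma 4(ii). Under the additional height assumption no cut is needed, and the loss is zero.

Start at the empty assignment with $k=L$. Recurse at the $(k-1)$-small leaves, stopping when $k=0$, and label all final leaves by majority. The size and height bounds follow. Each of the $L$ rounds contributes error at most $m2^{-h}$, and the $0$-small leaves contribute at most $2^{-h}$.

Under the height assumption, all final leaves are $0$-small. The mean of each projection of $f$ is then a multiple of $2^{-h}$, so $f$ is constant at these leaves.

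The dynamic program is run at most $Lm^L=2^{O(Lh)}$ times, and $\log K=O(L+\log h+\ell/L)$. This gives the time bound. □

Taking $L=1$ and $h=\min\{m,\lceil\log((m+1)/\varepsilon)\rceil\}$ gives size at most $m$ and error at most $\varepsilon$ in time $O^*(m^{O(\log(m/\varepsilon))})$. This is the guarantee of [13, Theorem 1], with $m$ in place of $n$ in the base.

**Theorem 3.** *Suppose that $f$ has a decision tree of height at most $h$, where $h\ge1$. An equivalent tree of height at most $h\lceil\sqrt h\,\rceil$ can be found deterministically from membership queries in time $\mathrm{poly}(n)\,2^{O(h^{3/2})}$.*

**Proof.** Apply Theorem 2 with $m=2^h$ and $L=\lceil\sqrt h\,\rceil$. It remains to simulate counts. The mean of $f_\alpha$ is a multiple of $2^{-h}$. Since $f_\alpha$ is a $2^h$-sum, its average over a $2^{-2h-2}$-biased multiset is within $2^{-h-2}$ of the mean. Rounding therefore gives the exact count from $\mathrm{poly}(n)\,2^{O(h)}$ queries. □

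## 6. Bounding the time from below

ETH [10] states that, for some $\delta>0$, satisfiability of 3-CNF formulas on $N$ variables cannot be decided in deterministic time $O(2^{\delta N})$.

Our reduction joins two known kinds of construction. The first is a layered search problem, adapted from de Rezende's version [6] of the construction of Atserias and Müller [2]. The second is a pointer function in the style of Göös, Pitassi and Watson [9], with the back pointers of Ambainis et al. [1]. We connect them so that any solution of the search problem makes the pointer function easy to evaluate.

**Lemma 6.** *Let $N$ be sufficiently large, and let $a,t$ be integers with $2\le a\le t\le\lceil\sqrt N\,\rceil$ and $at^2\ge N$. There is an integer $h=\Theta(at\log N)$ such that any 3-CNF formula $\Phi$ on $N$ variables can be converted in time $2^{O(h)}$ into a Sat-1 DNF formula $f$ with the following properties.*
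(i) *If $\Phi$ is satisfiable, $f$ has a decision tree of height at most $h$.*
(ii) *Otherwise, every tree that $2^{-h^2}$-approximates $f$ has size at least $2^{2a^2t}$.*

**Proof.** Put $d=\lceil N/t\rceil\le at$, $M=8at$ and $q=aM/4=2a^2t$. We first describe $f$ as a function of *registers*, each having $N^{O(1)}$ possible values.

*The search problem.* After adding unused variables if necessary, divide the variables of $\Phi$ into $d$ blocks of $t$. Take levels $0,\dots,d$, each with $N^2$ nodes. A node $u$ at level $i$ has these registers:

- $\mathrm{bit}(u,j)$, a truth value, for each variable $j$ in the first $i$ blocks;
- if $i<d$, $\mathrm{next}(u,b)$, a node at level $i+1$, for each assignment $b$ to block $i+1$;
- if $i=d$, $\mathrm{clause}(u)$, a clause of $\Phi$.

A *fault* is one of the following conditions, for a specific choice of its parameters:

1. $\mathrm{next}(u,b)=v$, and $\mathrm{bit}(v,j)$ differs from the value that $b$ gives to a variable $j$ of its block.
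2. $\mathrm{next}(u,b)=v$ and $\mathrm{bit}(u,j)\ne\mathrm{bit}(v,j)$.
3. $\mathrm{clause}(u)=C$, and giving variable $j$ the value $\mathrm{bit}(u,j)$ satisfies $C$.

Each fault involves at most three registers. There are at most $2^tN^{O(1)}$ faults. Since $t\ge N^{1/3}$, this is at most $E=4^t$.

Suppose that $\Phi$ is satisfiable. Then a fault that holds can always be found in $2d+1$ reads. Start at a fixed node of level $0$ and follow the pointers selected by a satisfying assignment. Read the clause at the end, and choose a variable $j$ through which the assignment satisfies it. Read $\mathrm{bit}(\cdot,j)$ along the path. Either the first value is wrong, or two consecutive values differ, or the last value satisfies the clause.

Suppose that $\Phi$ is unsatisfiable. Then an adversary can answer fewer than $N^2$ reads so that every fault whose registers have all been read is false. It tags nodes of level $i$ with assignments to the first $i$ blocks. An untagged node receives an arbitrary tag when one of its registers is read. Bits are answered from the tag, and a clause register is answered by a clause that the tag falsifies. The answer to $\mathrm{next}(u,b)$ is an untagged node, which then receives the tag of $u$ extended by $b$. A read tags at most one node per level, so an untagged node is always available.

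*The probes.* Take an array of cells with $a$ rows and $M$ columns. A set of cells is *large* if it has at least $M/2$ cells and at most one in each column. We choose for each fault $e$ a set $A_e$, with one cell in each column, so that

$$\text{every large set is disjoint from }A_e\text{ for at most }M+1\text{ faults }e.\tag{4}$$

A random choice misses a given large set with probability at most $\exp(-M/(2a))\le E^{-2}$. Consider the sum, over large sets $O$, of $E^{j(O)}$, where $j(O)$ counts the choices made so far that miss $O$. A random next choice multiplies this sum by at most $1+1/E$ in expectation.

Make each choice by exhaustive search so as to minimize the sum. The final sum is at most $3(a+1)^M\le E^{M+1}$, which gives (4). The time taken is $2^{O(M\log N)}$.

*The function.* Each cell is a register that holds a blank, a star, or the name of a cell. In addition, each cell $c$ has one *row register* for every other column, which designates a cell of that column. Call $c$ *central* if

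- $c$ holds its own name and the rest of its column is blank, and
- every cell designated by $c$ holds a star or the name of $c$.

Let $O(c)$ be the set of cells designated by $c$ that hold its name. Call $c$ *accepting* if it is central, $O(c)$ is large, and no fault $e$ with $A_e\cap O(c)=\emptyset$ holds. Define $f=1$ if and only if some cell is accepting. By (4), whether a given cell is accepting can be decided in $a+2M+3(M+1)\le6M$ reads.

Given distinct cells $c$ and $c'$, two reads suffice to identify one that is not central. If they share a column, read $c'$. A blank rules out $c'$, and anything else rules out $c$. If they do not share a column, read the cell that $c$ designates in the column of $c'$. A star or the name of $c$ rules out $c'$, and anything else rules out $c$. In particular, at most one cell is central.

Encode each register by $\kappa=\Theta(\log N)$ bits, using a surjection onto its values. Replace each bit by the exclusive-or of two new variables, which is the standard way to turn height bounds into size bounds. Put $h=20\kappa M$.

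For each $c$, the test that $c$ is accepting is a tree of height at most $h$. The accepting paths of all these trees are pairwise disjoint. They form a Sat-1 DNF formula for $f$, which can be constructed in time $2^{O(h)}$.

*Proof of (i).* Find a fault $e$ that holds, and read the cells of $A_e$. If $c$ is accepting, then $O(c)$ meets $A_e$, so $c$ is among the at most $M$ cells named there. If no cell is named, output $0$. Otherwise eliminate all but one of the named cells by pairwise comparisons, and test whether the survivor is accepting. This reads at most $2d+1+M+2M+6M\le10M$ registers, and hence at most $h$ variables.

*Proof of (ii).* Extend the adversary to the array. It answers row registers arbitrarily. It answers a cell with a blank, unless that cell is the last unread one in its column, in which case it answers with a star. We show that after fewer than $q$ reads, $f$ can still be forced to either value.

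To force $0$, make all unread cells blank. Then no cell holds its own name.

To force $1$, choose an unread cell $c$ none of whose row registers has been read. Such a cell exists because $q<aM$. The cells already read in its column are blank. Give $c$ its own name and make the rest of the column blank. In every other column that has an unread cell, designate such a cell and write the name of $c$ in it. In every fully read column, designate the star.

Fewer than $M/4$ columns are fully read, so $O(c)$ is large. Now let the adversary answer all registers of the faults $e$ with $A_e\cap O(c)=\emptyset$. By (4) there are at most $3(M+1)$ such registers, and $q+3(M+1)<N^2$. All these faults are then false, so $c$ is accepting.

Consider any tree with fewer than $2^q$ leaves, and walk down from its root. When a register is touched for the first time, obtain its value from the adversary and fix an encoding of that value. The variable being tested has an untested partner, so both branches are consistent with the encoding. Take the smaller subtree. At all other nodes, take a branch consistent with the encodings already fixed.

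The walk reaches a leaf after touching fewer than $q$ registers. Assign the remaining variables of these registers consistently, and force $f$ to differ from the label of the leaf. In all, at most $q+aM+6M\le5aM$ registers are fixed. The error of the tree is therefore at least $2^{-10\kappa aM}=2^{-ah/2}>2^{-h^2}$. □

**Theorem 4.** *Assume ETH. Consider deterministic algorithms that receive $m$ and a Sat-1 DNF formula $f$ having a tree of height at most $\log m$, and that output a tree with error at most $2^{-\log^2m}$.*
(i) *No such algorithm runs in time $O^*\big(m^{o(\sqrt{\log m}/(\log\log m)^{3/2})}\big)$.*
(ii) *For any constant $c$, no such algorithm with output size at most $m^c$ runs in time $O^*\big(m^{o(\log m/(\log\log m)^4)}\big)$.*

**Proof.** Apply Lemma 6 and put $m=2^h$.

For (i), take $a=t=\lceil N^{1/3}\rceil$. Then $h=\Theta(N^{2/3}\log N)$, so $(h/\log h)^{3/2}=\Theta(N)$. If $\Phi$ is satisfiable, the supposed algorithm takes time $2^{o(N)}$. Its output therefore has fewer than $2^{2N}\le2^{2a^2t}$ leaves.

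For (ii), take $t=\lceil\sqrt N\,\rceil$ and $a=\lceil C\log N\rceil$, with the constant $C$ large enough that $2a^2t>ch$. Then $h=\Theta(\sqrt N\log^2N)$, so $h^2/\log^4h=\Theta(N)$. If $\Phi$ is satisfiable, the supposed algorithm again takes time $2^{o(N)}$ and outputs fewer than $2^{2a^2t}$ leaves.

In either case, fix any $\delta>0$ and run the algorithm for $2^{\delta N}$ steps. Accept if it returns a tree with fewer than $2^{2a^2t}$ leaves and error at most $2^{-h^2}$. The error is checked by counting. By Lemma 6, this decides satisfiability for all large $N$ in time $2^{O(\delta N)}$. Since $\delta$ is arbitrary, ETH is contradicted. □

Part (i) also applies to algorithms with no error. Hence, under ETH, the time in Theorem 3 cannot be reduced to $\mathrm{poly}(n)\,2^{o((h/\log h)^{3/2})}$.

## 7. Conclusions

For sat-countable representations, a decision tree with very small error can be found with roughly the square root of the exponent that was needed before. Under ETH, the best possible exponent at error $2^{-\log^2m}$ is $(\log m)^{1/2+o(1)}$. The best possible time for learning trees of height $h$ exactly, as trees, is $\mathrm{poly}(n)\,2^{h^{3/2+o(1)}}$.

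Some questions remain. Is the factor $\sqrt\lambda$ in Theorem 1 necessary? It arises because *SEARCH* controls the rank of each round but not its size. Can an exactly equivalent tree be found in time $m^{o(\log m)}$ when the hidden tree has size $m$ and polylogarithmic height? Finally, our analysis uses the fact that $f$ itself has a small tree. Do similar bounds hold when $f$ is only close to one?
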